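# Mean-Field Inference for Wide Deep Nets: Sharp Sample Thresholds and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference (MFVI) is a standard way to train Bayesian deep nets, but it underfits when the net is wide. How much data, or how cold a posterior, removes the underfitting has remained open. For nets with $L$ hidden layers of width $h$ and normalized inputs, we take up three questions: (1) how much KL divergence does a diagonal Gaussian posterior need to represent a given function? (2) how many samples does the optimal posterior need to learn it? and (3) how many samples does a PAC-Bayes bound need to certify it? One exponent answers all three. For ReLU the threshold is $h^{2/3}$ at every depth $L\ge2$. For tanh it is $h^{2/3}$ at $L=2$ and $h^{3/4}$ at every $L\ge3$. We also identify what is learned below the threshold. With between $h^{1/2}$ and $h^{2/3}$ samples, the predictive mean of a deep ReLU net converges to the least squares fit by a quadratic with no cross terms.

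## 1 Introduction

MFVI approximates the posterior of a deep net by a Gaussian with diagonal covariance [4]. It often underfits [5], and practitioners respond by lowering the temperature [6, 7]. Coker et al. [2] proved that width is one cause. For odd activations and $n$ samples, the first two predictive moments revert to those of the prior whenever $n\ll h^{1/(L+1)}$. They also showed that their theorem does not extend to ReLU. They ask whether MFVI should be abandoned, or only used with a suitable relative scaling of width, depth and sample size. To our knowledge, that scaling has not been determined for any deep nonlinear net in their setting.

We determine it. As in the scale-invariant generalization bound of Li, Gu, Zhou, Chen and Banerjee [1], we measure a diagonal Gaussian posterior in the units of its prior. The divergence is then unaffected by rescaling, and it splits into a distance term for the means and a curvature term for the variances. Li et al. use this split to bound the complexity of a given net. We use it as a budget shared among the neurons, and ask which functions the budget can buy.

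First, *how much divergence does a function cost?* In a deep net, the cheapest signal travels through a single number, the average squared activation of the first layer. The distance term can write linear functions into this number, and the curvature term can write squares of coordinates. For ReLU these functions cost $h^{1/2}$ and all others cost $h^{2/3}$. We prove the lower bounds and give matching constructions (Section 4).

Second, *what does the optimal posterior learn as the sample size and the width grow together?* It passes through up to four phases. It fits a constant, then an additive quadratic, then the target with the variance of the prior weights, and finally the target with vanishing variance (Section 5).

Third, *what does this imply for PAC-Bayes certificates?* With the usual zero-mean prior, no diagonal Gaussian posterior on a deep ReLU net can certify a small error on XOR from fewer than order $h^{2/3}$ samples (Section 6).

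Section 2 reviews earlier work and Section 3 fixes notation. Section 7 concludes, and the appendices contain all proofs.

## 2 Related Work

**Wide variational nets.** On a fixed dataset, the exact posterior of a wide net converges to a Gaussian process posterior [8], so the underfitting comes from the approximation. The closest work is [2], which extends [3]. For odd activations and divergence $K\ge1$, it bounds the change in the predictive mean by $O(K^{(L+1)/2}h^{-1/2})$. For linear nets it finds the exact order $K^{(L+1)/2}h^{-L/2}$. Those bounds hold for all inputs, whereas ours compare inputs of equal norm. In that setting we extend the range where a deep tanh net predicts a constant from $n\ll h^{1/(L+1)}$ to the sharp $n\ll h^{2/3}$. Huix et al. [9] identify a temperature scaling for one hidden layer under a different, $1/h$, output normalization. Consistency results such as [10] choose the architecture as a function of $n$.

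**Expressiveness.** Foong et al. [11] prove that deep mean-field nets can approximate any continuous predictive mean and variance. Farquhar et al. [12] argue that depth makes the mean-field restriction mild. We find the divergence needed to approximate a mean. Propagating two moments per neuron is a familiar approximation [13, 14], and Proposition 1 bounds its error using local reparameterization [15]. Under the prior, our recursion reduces to the length map of [16].

**Generalization.** Diagonal Gaussian posteriors underlie the PAC-Bayes bounds of [1, 17]. Pitas [18] found experimentally that optimizing the diagonal covariance gains little. Theorem 4 gives the exact order of the best possible complexity term on a simple problem.

## 3 Preliminaries

We fix $d$, $L$, an activation $\phi$ and a sphere $\mathbb S=\{x\in\mathbb R^d:\|x\|=R\}$ with $R>0$. Constants $C,c>0$ depend only on these. Limits are taken as $h\to\infty$, and $\alpha\ll\beta$ means $\alpha/\beta\to0$. The net is
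$$a_0=(1,x),\qquad z_l=\Theta_la_{l-1},\qquad a_l=\big(1,\,h^{-1/2}\phi(z_l)\big)\quad(1\le l\le L),\qquad f(x)=\Theta_{L+1}a_L, \tag{1}$$
with $z_l\in\mathbb R^h$ and scalar output. Column $0$ of each matrix holds the biases. Under the prior $P$, all entries are independent $\mathcal N(0,1)$. This is the model of [2], including the output bias.

**Assumption 1.** The activation is Lipschitz, nondecreasing and not affine, with $\phi(0)=0$. It is of one of two types:

- a *rectifier*: convex, such as ReLU or leaky ReLU;
- *sigmoidal*: odd, bounded and concave on $[0,\infty)$, such as tanh or erf.

A *posterior* is a product $Q=\prod_j\mathcal N(m_j,s_j^2)$ with all $s_j>0$. Its predictive mean is $\bar f_Q(x)=\mathbb E_Qf(x)$. Its divergence satisfies
$$2\,KL(Q\|P)=\underbrace{\sum_jm_j^2}_{\text{distance}}+\underbrace{\sum_j\big(s_j^2-1-\ln s_j^2\big)}_{\text{curvature}}. \tag{2}$$

As in [1], the divergence is invariant under invertible maps applied to both measures. Our results therefore cover weight variances $\sigma_w^2/\text{fan-in}$ and bias variances $\sigma_b^2$, for any fixed $\sigma_w,\sigma_b>0$. Standardizing such a prior rescales the input and output and replaces $\phi(u)$ by $(\sigma_w/\sigma_b)\phi(\sigma_bu)$, which preserves Assumption 1.

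Let $m_{li}$ and $s_{li}$ be the vectors of means and standard deviations in row $i$ of $\Theta_l$. We write $m_{\rm out},s_{\rm out}$ for the output row. The *cost* of a neuron is
$$r_{li}=\big(\|m_{li}\|^2+\|s_{li}-\mathbf 1\|^2\big)^{1/2}.$$
We say that $Q$ has *budget* $K$ if $KL(Q\|P)\le K$ and $1\le K\le h$, and we put $\varepsilon=\sqrt{K/h}$. For $u\in\mathbb R^h$ let $|u|_h=\|u\|/\sqrt h$. Since $s^2-1-\ln s^2\ge(s-1)^2$, equation (2) gives
$$\sum_{l,i}r_{li}^2\le2K,\qquad |r_l|_h\le\sqrt2\,\varepsilon. \tag{3}$$

Finally, let $k=\min(L,2)$ for a rectifier and $k=\min(L,3)$ for a sigmoidal activation. Put $\gamma_0=(k-1)/k$ and $\gamma=k/(k+1)$, and define a space $V$ of functions on $\mathbb S$ by the following table.

| Activation | Depth | $\gamma_0$ | $\gamma$ | $V$ |
|---|---|---|---|---|
| either type | $L=1$ | $0$ | $1/2$ | constants |
| rectifier | $L\ge2$ | $1/2$ | $2/3$ | $\mathrm{span}\{1,x_j,x_j^2:j\le d\}$ |
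| sigmoidal | $L=2$ | $1/2$ | $2/3$ | constants |
| sigmoidal | $L\ge3$ | $2/3$ | $3/4$ | $\mathrm{span}\{1,x_j^2:j\le d\}$ |

## 4 The Divergence Needed to Represent a Function

### 4.1 Moment Propagation

For $N\sim\mathcal N(0,1)$, let
$$A(\mu,v)=\mathbb E\,\phi(\mu+vN),\qquad B(\mu,v)=\mathbb E\,\phi(\mu+vN)^2.$$
Subscripts $\mu$ and $v$ denote partial derivatives, and $\odot$ is the entrywise product. Starting from $\bar a_0=\hat a_0=a_0$, define deterministic functions of $x$ by
$$\begin{aligned}
\mu_{li}&=\langle m_{li},\bar a_{l-1}\rangle, & A_{li}&=A(\mu_{li},v_{li}), & \bar a_l&=(1,h^{-1/2}A_l),\\
v_{li}&=\|s_{li}\odot\hat a_{l-1}\|, & B_{li}&=B(\mu_{li},v_{li}), & \hat a_l&=(1,h^{-1/2}\sqrt{B_l}).
\end{aligned} \tag{4}$$
Put $\mu_{\rm out}=\langle m_{\rm out},\bar a_L\rangle$. The *energy* of layer $l$ is $q_l=h^{-1}\sum_iB_{li}$. We set $q_0=R^2$ and $\rho_l=\|\hat a_l\|=\sqrt{1+q_l}$.

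A superscript $0$ marks values under the prior. Thus $q_l^0=B(0,\rho^0_{l-1})>0$ depends on neither $h$ nor $x\in\mathbb S$.

**Proposition 1.** *Let $Q$ have budget $K$ and let $x\in\mathbb S$.*

*(a) We have*
$$|\bar f_Q-\mu_{\rm out}|\le C(\varepsilon+\sqrt K\varepsilon^2),\qquad \mathrm{Var}_Qf\ge q_L^0-C\varepsilon,\qquad \big|\mathbb E_Q\|a_L\|^2-1-q_L^0\big|\le C\varepsilon.$$

*(b) If $\phi$ is bounded, or if all standard deviations in the hidden layers are at most $2$, then $\|\langle m_{\rm out},a_L\rangle-\mu_{\rm out}\|_{L^2(Q)}\le C\varepsilon$. In particular, $|\bar f_Q-\mu_{\rm out}|\le C\varepsilon$.*

### 4.2 Lower Bound

**Theorem 1.** *For every posterior $Q$ with budget $K$,*
$$\inf_{g\in V}\ \sup_{x\in\mathbb S}|\bar f_Q(x)-g(x)|\le C\Big[\varepsilon+\big(K/h^{\gamma}\big)^{(k+1)/2}\Big], \tag{5}$$
$$\sup_{x,x'\in\mathbb S}|\bar f_Q(x)-\bar f_Q(x')|\le C\Big[\varepsilon+\big(K/h^{\gamma_0}\big)^{k/2}\Big]. \tag{6}$$

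The theorem involves no dataset or loss, so it applies to every training procedure that keeps the divergence small.

The space $V$ comes from the split (2). Let $\bar m$ and $\bar s$ be the averages of $m_{1i}$ and $s_{1i}$ over the first layer. The proof shows that
$$q_1(x)=q_1^0+\underbrace{B_\mu(0,\rho_0)\langle\bar m,a_0\rangle}_{\text{from distance}}+\underbrace{\frac{B_v(0,\rho_0)}{\rho_0}\sum_{j=0}^d(\bar s_j-1)a_{0j}^2}_{\text{from curvature}}+O(|r_1|_h^2). \tag{7}$$
A layer left at the prior passes a change of energy to the next layer at no cost. A signal carried by the weight means loses a factor $\varepsilon$ in every layer. This is why the exponent stops growing with depth, although for linear nets it is $L/(L+1)$ [2].

### 4.3 Matching Constructions

**Theorem 2.** *There is a dense set $D\subset C(\mathbb S)$ with the following property. For each $g\in D$ there are posteriors $Q_h$ with $s_{\rm out}=\mathbf 1$ and $KL(Q_h\|P)=O(h^\gamma)$ such that, uniformly on $\mathbb S$,*
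$$\bar f_{Q_h}\to g,\qquad \mathrm{Var}\langle m_{\rm out},a_L\rangle\to0,\qquad \mathbb E\|a_L\|^2\to1+q_L^0. \tag{8}$$
*For each $g\in V$, the same holds with $KL(Q_h\|P)=O(h^{\gamma_0})$. The implied constants may depend on $g$.*

The construction writes a signal of size $\zeta$ into the first layer and amplifies it by $1/\zeta$ at the output. As with the layer rescalings in [1], changing $\zeta$ leaves the limiting function unchanged. Here the prior stays fixed, so the divergence does change, and minimizing it over $\zeta$ gives the exponents.

## 5 Phases of the Optimal Posterior

With Gaussian noise variance $\sigma^2$ and temperature $T$, MFVI minimizes
$$\mathcal F(Q)=\lambda\,\mathbb E_Q\Big[\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\Big]+KL(Q\|P),\qquad\lambda=\frac{n}{2\sigma^2T}. \tag{9}$$
At a minimizer, $1/s_j^2=1+\lambda\,\mathbb E_QH[j,j]$, where $H$ is the Hessian of the average loss in the sense of distributions [19]. MFVI thus returns a Hessian-shaped posterior of the kind used in [1].

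**Assumption 2.** All training inputs lie in a fixed finite set $\mathcal X\subset\mathbb S$. As $h\to\infty$, we have $\lambda\to\infty$. The frequency $\nu_h(x)$ of each $x\in\mathcal X$ tends to $\nu(x)>0$, and its average label $y_h(x)$ tends to $y^*(x)$.

This covers any fixed normalized dataset with $T\to0$. It also covers, almost surely, ordinary MFVI with $T=1$ on $n\to\infty$ i.i.d. samples with inputs in $\mathcal X$ and integrable noisy labels.

Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the restriction of $V$ to $\mathcal X$. Put $e=\|y^*-\Pi y^*\|_\nu$.

**Theorem 3.** *Under Assumptions 1 and 2, let $Q_h^*$ attain the infimum of $\mathcal F$ up to $o(\lambda)$. At every $x\in\mathcal X$, its predictive mean and variance have the following limits.*

| Phase | Range | Mean | Variance |
|---|---|---|---|
| 1 | $\lambda\ll h^{\gamma_0}$ | $\mathbb E_\nu y^*$ | $q_L^0$ |
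| 2 | $h^{\gamma_0}\ll\lambda\le\kappa h^\gamma$, for a constant $\kappa$ with $\kappa e^{2\gamma}\le c$ | $\Pi y^*(x)$ | $q_L^0$ |
| 3 | $h^\gamma\ll\lambda\ll h$ | $y^*(x)$ | $q_L^0$ |
| 4 | $\lambda\gg h$ | $y^*(x)$ | $0$ |

*Moreover, suppose that $L\ge2$, $e>0$ and $h^{\gamma_0}\ll\lambda\le\kappa h^\gamma$ for an arbitrary constant $\kappa$. Then every limit point $F$ of the predictive mean satisfies either $F=\Pi y^*$ or*
$$\|F-\Pi F\|_\nu\ge c\,(\kappa e)^{-(k+1)/(k-1)}.$$

The last statement says that a deep net leaves the space $V$ by a jump. Phases 1 and 2 have the same limits when $V$ consists of constants.

For example, take uniform inputs on $\{\pm1\}^d$, so that $x_j^2=1$, and let $T=1$.

- A deep ReLU net with $h^{1/2}\ll n\ll h^{2/3}$ performs linear regression. On the target $x_1x_2$ it predicts zero.
- A net of the same width with one hidden layer learns $x_1x_2$ from the same data.
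- A tanh net with $L\ge3$ predicts a constant for every target when $n\ll h^{3/4}$.

For a fixed dataset, the theorem gives two different temperature scales. The mean fits the data at $T\approx h^{-\gamma}$, while the variance contributed by the weights shrinks only at $T\approx h^{-1}$.

## 6 Generalization Bound

Let $d\ge2$. The XOR problem is uniform on the four points $\frac R{\sqrt2}(\pm1,\pm1,0,\dots,0)$, with labels $y(x)=\mathrm{sign}(x_1x_2)$. The Gibbs error of a posterior is
$$\mathrm{err}(Q)=\frac14\sum_xQ\big(y(x)f(x)\le0\big).$$

**Theorem 4.** *Let $L\ge2$ and fix $\beta\in(0,1/4)$. Then*
$$\inf\{KL(Q\|P):\mathrm{err}(Q)\le\beta\}=\Theta(h^\gamma).$$

The PAC-Bayes-kl inequality never certifies an error below $1-\exp(-KL(Q\|P)/n)$. A valid certificate of error $\beta$ therefore needs $n=\Omega(h^\gamma)$, although the problem has only four inputs.

This applies to the bound of [1] with the prior $P$, since its effective curvature and weighted Frobenius norm add up to at least $2KL(Q\|P)$. It does not apply to priors centered at a random initialization, as in [17].

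## 7 Conclusions

We have found the scaling of width, depth and sample size at which MFVI learns. Treating the distance and curvature terms as a budget gives the threshold $h^{2/3}$ for deep ReLU nets and $h^{3/4}$ for tanh nets with at least three hidden layers. Below the threshold, these nets fit at most an additive quadratic. The results assume fixed depth, fixed input dimension and inputs of a common norm. We have not computed the limits throughout the windows where $\lambda$ is of order $h^{\gamma_0}$, $h^\gamma$ or $h$.

## Appendix A. Moment Propagation: Proof of Proposition 1

### A.1 Gaussian Averages

**Lemma 1.** *The functions $A$ and $B$ are smooth on $\mathbb R\times(0,\infty)$, and the following hold.*

*(a) $A$ and $\sqrt B$ are Lipschitz.*

*(b) For $p_0=(0,\rho_l^0)$ and every $p$,*
$$\|\nabla A(p)-\nabla A(p_0)\|\le C\min(1,\|p-p_0\|),\qquad\|\nabla B(p)-\nabla B(p_0)\|\le C\|p-p_0\|.$$

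*(c) If $\phi$ is bounded and $w_0>0$, every derivative of $\tilde A(\mu,w)=A(\mu,\sqrt w)$ is bounded on $\{w\ge w_0\}$.*

*(d) At every point $(0,v)$ we have $A_\mu>0$ and $B_v>0$. For a rectifier, also $A_v>0$ and $B_\mu>0$ there. For a sigmoidal activation, $A=B_\mu=0$ and $A_{\mu v}<0$ there.*

*(e) Neither $A(\cdot,v)$ nor $B(\cdot,v)$ is a polynomial.*

*Proof.* Smoothness and (c) follow by differentiating the Gaussian kernel. Part (a) follows from Minkowski's inequality. Part (b) holds near $p_0$ by smoothness. Elsewhere it follows from $\|\nabla A\|\le C$ and $\|\nabla B(p)\|\le C(1+\|p\|)$, both consequences of (a).

For (d), we have $A_\mu=\mathbb E\phi'(vN)$ and $B_v=2\mathbb E[N\phi(vN)\phi'(vN)]$. Both integrands are nonnegative and not almost surely zero.

For a rectifier, $A_v=\mathrm{Cov}(\phi'(vN),N)>0$, because $\phi'$ is nondecreasing and not constant. Also $B_\mu=v^{-1}\mathbb E[N\phi(vN)^2]>0$. Indeed $\phi(u)\ge-\phi(-u)\ge0$ for $u>0$, and the first inequality is strict for large $u$.

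For a sigmoidal activation, $A=B_\mu=0$ by symmetry. Also $A_{\mu v}=v^{-1}\mathrm{Cov}(\phi'(vN),N^2)<0$, because $\phi'(u)$ is a nonconstant, nonincreasing function of $|u|$.

For (e), a rectifier has asymptotic slopes $0\le\alpha_-<\alpha_+$. Then $A/\mu\to\alpha_\pm$ and $B/\mu^2\to\alpha_\pm^2$ as $\mu\to\pm\infty$, which no polynomial allows. In the sigmoidal case both functions are bounded. They are not constant, since $A_\mu(0,v)>0$ and $B(0,v)<\sup\phi^2=\lim_{\mu\to\infty}B(\mu,v)$. ∎

**Lemma 2.** *If $Q$ has budget $K$, then for $1\le l\le L$ and $x\in\mathbb S$,*
$$|\mu_{li}|\le Cr_{li},\qquad|v_{li}-\rho_{l-1}^0|\le C(r_{li}+\varepsilon),\qquad\|\hat a_l-\hat a_l^0\|\le C\varepsilon.$$

*Proof.* The last bound is trivial at $l=0$. If it holds at $l-1$, then $\|\bar a_{l-1}\|\le\rho_{l-1}\le C$ and $|\rho_{l-1}-\rho_{l-1}^0|\le C\varepsilon$. Both $|\mu_{li}|$ and $|v_{li}-\rho_{l-1}|$ are at most $r_{li}\rho_{l-1}$, which gives the first two bounds at $l$. Lemma 1(a) and (3) then give the third. ∎

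### A.2 Proof of Proposition 1

Fix $x$ and take independent standard normals $N_{li}$. The activations at $x$ have the same joint law as those generated by
$$z_{li}=\langle m_{li},a_{l-1}\rangle+\|s_{li}\odot a_{l-1}\|N_{li}. \tag{10}$$
The same formula with an independent normal $N_{\rm out}$ generates $f$.

Put $\tilde z_{li}=\mu_{li}+v_{li}N_{li}$ and $\tilde a_l=(1,h^{-1/2}\phi(\tilde z_l))$. The coordinates of $\tilde a_l$ are independent, with means $\bar a_{lj}$ and second moments $\hat a_{lj}^2$.

We treat the two parts together, using the notation
$$\text{(a): }\ \omega_{lj}=1+r_{lj},\ \ \eta=h^{-1/2}+\varepsilon^2;\qquad\qquad\text{(b): }\ \omega_{lj}=1,\ \ \eta=h^{-1/2}.$$
Let $\omega=\max_{l,j}\omega_{lj}$. In both cases $\eta\le2\varepsilon$, $\omega/\sqrt h\le C\varepsilon$ and $\varepsilon\omega/\sqrt h\le C\eta$. For $j\ge1$,
$$\mathrm{Var}\,\tilde a_{lj}\le C\omega_{lj}^2/h,\qquad\mathrm{Var}\,\tilde a_{lj}^2\le C\omega_{lj}^2\hat a_{lj}^2/h.$$
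For bounded $\phi$ this is immediate. Otherwise it follows from the Gaussian Poincaré inequality and $v_{lj}\le C\omega_{lj}$.

Consider a row $(m,s)$ of layer $l+1$, with cost $r$. By independence,
$$\|\langle m,\tilde a_l-\bar a_l\rangle\|_{L^2}\le Cr\omega/\sqrt h. \tag{11}$$
Put $X=\|s\odot\tilde a_l\|$ and $v=\|s\odot\hat a_l\|$, so that $\mathbb EX^2=v^2$. Then
$$\mathbb E(X-v)^2\le\frac{\mathrm{Var}\,X^2}{v^2}\le\frac C{hv^2}\sum_{j\ge1}s_j^4\omega_{lj}^2\hat a_{lj}^2\le\frac{C\omega^2}h\max_js_j^2. \tag{12}$$

We claim that $\|X-v\|_{L^2}\le C(\eta+r\omega/\sqrt h)$. Since $\max_js_j\le1+r$, this follows from (12) in case (b), and in case (a) when $r\ge1/2$. In case (a) with $r<1/2$, we have $v\ge s_0\ge1/2$ and $s_j\le3/2$. Lemma 2 gives $\hat a_{lj}^2\le C\omega_{lj}^2/h$. The middle bound in (12) is then at most
$$Ch^{-2}\sum_j\omega_{lj}^4\le C(h^{-1}+\varepsilon^4)\le C\eta^2,$$
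which proves the claim.

Let $E_l=\|a_l-\tilde a_l\|_{L^2}$, so that $E_1=0$. By (10), (11) and the claim,
$$\|z_{l+1,i}-\tilde z_{l+1,i}\|_{L^2}\le C\big[(1+r_{l+1,i})E_l+\eta+r_{l+1,i}\,\omega/\sqrt h\big].$$
Take the norm $|\cdot|_h$ over $i$ and use (3). This gives $E_{l+1}\le C(E_l+\eta)$, and hence
$$E_L\le C\eta. \tag{13}$$

Now $|\bar f_Q-\mu_{\rm out}|\le\sqrt{2K}E_L$, which is the first bound in (a). Part (b) follows from (13) and from (11) applied to the output row. The third bound in (a) follows from $\|\tilde a_L\|_{L^2}=\rho_L$, (13) and Lemma 2.

For the variance, conditioning on $a_L$ gives
$$\mathrm{Var}_Qf=\mathrm{Var}\langle m_{\rm out},a_L\rangle+\mathbb E\|s_{\rm out}\odot a_L\|^2. \tag{14}$$
Put $s'_0=0$ and $s'_j=\min(s_{{\rm out},j},1)$ for $j\ge1$. Since $\hat a_{Lj}^0=(q_L^0/h)^{1/2}$, Lemma 2 and (3) give
$$\|s'\odot\hat a_L\|=(q_L^0)^{1/2}+O(\varepsilon). \tag{15}$$
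Therefore
$$(\mathrm{Var}_Qf)^{1/2}\ge\|s'\odot a_L\|_{L^2}\ge\|s'\odot\hat a_L\|-E_L\ge(q_L^0)^{1/2}-C\varepsilon.$$
This is the remaining bound in (a). ∎

## Appendix B. Lower Bound: Proof of Theorem 1

The second terms in (5) and (6) equal $\sqrt K\varepsilon^k$ and $\sqrt K\varepsilon^{k-1}$. It suffices to prove both bounds for $\mu_{\rm out}$. For a rectifier this follows from Proposition 1(a), since $k\le2$. For a sigmoidal activation it follows from Proposition 1(b).

Fix $x_0\in\mathbb S$ and write $\delta u=u(x)-u(x_0)$. All estimates are uniform in $x\in\mathbb S$. We will use
$$\delta\mu_{\rm out}=h^{-1/2}\sum_{i\ge1}m_{{\rm out},i}\,\delta A_{Li},\qquad\Big|h^{-1/2}\sum_{i\ge1}m_{{\rm out},i}u_i\Big|\le\sqrt{2K}\,|u|_h. \tag{16}$$

### B.1 The First Layer

Since $\|a_0\|=\rho_0$ on $\mathbb S$, the point $(\mu_{1i},v_{1i})$ lies within $Cr_{1i}$ of $(0,\rho_0)$. By Lemma 1(a), the bound
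$$|\delta A_l|_h+\|\delta\hat a_l\|\le C\varepsilon \tag{17}$$
holds for $l=1$. Together with (16), this proves the theorem for $L=1$.

For vectors $a\ne0$ and $b$,
$$0\le\|a+b\|-\|a\|-\frac{\langle a,b\rangle}{\|a\|}\le\frac{\|b\|^2}{2\|a\|}.$$
Taking $a=a_0$ and $b=(s_{1i}-\mathbf 1)\odot a_0$ gives
$$v_{1i}=\rho_0+\rho_0^{-1}\sum_j(s_{1ij}-1)a_{0j}^2+O(r_{1i}^2).$$
By Lemma 1(b), linearizing $B_{1i}$ at $(0,\rho_0)$ has error $O(r_{1i}^2)$. Averaging over $i$ proves (7).

Thus $q_1=p+O(\varepsilon^2)$ for some $p\in\mathrm{span}\{1,x_j,x_j^2\}$. In the sigmoidal case $p$ has no linear terms, by Lemma 1(d).

### B.2 The Later Layers

Assume (17) at some $l<L$. Then $|\delta\rho_l|+|\delta q_l|\le C\varepsilon$. Consider a neuron of layer $l+1$ with row $(m,s)$ and cost $r$. At $a\ne0$, the gradient of $a\mapsto\|s\odot a\|-\|a\|$ is
$$(s-\mathbf 1)\odot\frac{s\odot a}{\|s\odot a\|}+\Big(\frac{s\odot a}{\|s\odot a\|}-\frac a{\|a\|}\Big),$$
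which has norm at most $3r$. The segment from $\hat a_l(x_0)$ to $\hat a_l(x)$ avoids the origin, since coordinate $0$ equals $1$ along it. The mean $\mu$ and standard deviation $v$ of the neuron therefore satisfy
$$|\delta\mu|\le r|\delta A_l|_h\le Cr\varepsilon,\qquad|\delta v-\delta\rho_l|\le Cr\varepsilon. \tag{18}$$
By Lemma 1(a) and (3), the bound (17) holds at $l+1$, and so at every layer.

By Lemma 2, the segment between the two values of $(\mu,v)$ stays within $C(r+\varepsilon)$ of $(0,\rho_l^0)$. Its length is at most $C(1+r)\varepsilon$. Apply Lemma 1(b) and (18), noting that $(1+r)\min(1,r+\varepsilon)\le2r+\varepsilon$. For $r=r_{l+1,i}$ we get
$$\delta A_{l+1,i}=A_v(0,\rho_l^0)\,\delta\rho_l+O(r\varepsilon+\varepsilon^2), \tag{19}$$
$$\delta B_{l+1,i}=B_v(0,\rho_l^0)\,\delta\rho_l+O\big((r+r^2)\varepsilon+\varepsilon^2\big). \tag{20}$$

By (3), the error in (20) averages to $O(\varepsilon^2)$ over $i$. Also
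$$\delta\rho_l=\frac{\delta q_l}{\rho_l(x)+\rho_l(x_0)}=\frac{\delta q_l}{2\rho_l^0}+O(\varepsilon^2).$$
Define positive constants by $\chi_1=1$ and $\chi_{l+1}=\chi_lB_v(0,\rho_l^0)/(2\rho_l^0)$. Induction using (20), followed by (19), gives
$$\delta q_l=\chi_l\,\delta q_1+O(\varepsilon^2),\qquad\Big|\delta A_{l+1}-\frac{\chi_lA_v(0,\rho_l^0)}{2\rho_l^0}\,\delta q_1\,\mathbf 1\Big|_h\le C\varepsilon^2. \tag{21}$$

For a rectifier with $L\ge2$, equations (16) and (21) give
$$\delta\mu_{\rm out}=\tau\,\delta q_1+O(\sqrt K\varepsilon^2),$$
where $\tau$ does not depend on $x$ and $|\tau|\le C\sqrt K$. Since $\delta q_1=\delta p+O(\varepsilon^2)$ and $|\delta q_1|\le C\varepsilon$, both (5) and (6) follow.

For a sigmoidal activation, $A_v(0,\cdot)=0$, so (21) gives
$$|\delta A_l|_h\le C\varepsilon^2\qquad(2\le l\le L). \tag{22}$$
With (16), this proves the theorem for $L=2$, and proves (6) for $L\ge3$.

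### B.3 Sigmoidal Activations with $L\ge3$

It remains to prove (5). We may assume that $\varepsilon$ is below a small constant, since otherwise (5) follows from (22) by enlarging $C$.

For neuron $i$ of layer $L$, let
$$w_i=v_{Li}^2=s_{Li0}^2+q_{L-1}+\frac1h\sum_{j\ge1}(s_{Lij}^2-1)B_{L-1,j}.$$
We have $|s^2-1|\le2|s-1|+(s-1)^2$ and $r_{Li}^2\le2K$. Hence every $u\in\mathbb R^h$ satisfies
$$\frac1h\sum_{j\ge1}|s_{Lij}^2-1|\,|u_j|\le C\big(\varepsilon|u|_h+\varepsilon^2\max_j|u_j|\big).$$
Apply this to $u=B_{L-1}$ and to $u=\delta B_{L-1}$. Both have bounded entries, and $|\delta B_{L-1}|_h\le C\varepsilon$ by (17). Using Lemma 2 and (21), we obtain, uniformly in $i$,
$$w_i\ge q_{L-1}^0/2,\qquad\delta w_i=\chi_{L-1}\,\delta q_1+O(\varepsilon^2).$$

Since $L-1\ge2$, equation (22) gives $|\delta\mu_{Li}|\le Cr_{Li}\varepsilon^2$. Since $\tilde A(0,\cdot)=0$, Lemma 1(c) gives $|\tilde A_w|+|\tilde A_{ww}|\le C|\mu|$ on $\{w\ge q_{L-1}^0/2\}$. Recall that $|\mu_{Li}|\le Cr_{Li}$.

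In $\tilde A(\mu_{Li}(x),w_i(x))$, replace $\mu_{Li}(x)$ by $\mu_{Li}(x_0)$ and then expand in $w$. This yields
$$\delta A_{Li}=b_i\,\delta q_1+O(r_{Li}\varepsilon^2),$$
where $b_i$ does not depend on $x$ and $|b_i|\le Cr_{Li}$. By (3) and (16),
$$\delta\mu_{\rm out}=\tau\,\delta q_1+O(\sqrt K\varepsilon^3),\qquad|\tau|\le C\sqrt K\varepsilon.$$
Substituting $\delta q_1=\delta p+O(\varepsilon^2)$ proves (5). ∎

## Appendix C. Constructions: Proof of Theorem 2

We use the theorem of Leshno et al. [20]: if $\psi$ is continuous and not a polynomial, then the functions $\psi(b+\langle u,x\rangle)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^d$. On a sphere, nonnegative coefficients suffice.

**Lemma 3.** *For such $\psi$, the set*
$$D_\psi=\Big\{b_0+\sum_{j=1}^Jc_j\,\psi(\langle w_j,a_0\rangle):\ J\ge0,\ b_0\in\mathbb R,\ c_j\ge0,\ w_j\in\mathbb R^{d+1}\Big\}$$
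*is dense in $C(\mathbb S)$.*

*Proof.* The set is a convex cone. If it is not dense, the Hahn–Banach theorem gives a nonzero signed measure $\pi$ on $\mathbb S$ with $\int g\,d\pi\ge0$ for all $g\in D_\psi$. The constants force $\pi(\mathbb S)=0$.

Fix $(b,u)$. The function $O\mapsto\int\psi(b+\langle Ou,x\rangle)\,d\pi(x)$ on the orthogonal group is continuous and nonnegative. Its Haar average is zero, because the Haar average of the integrand is constant on $\mathbb S$. So it vanishes identically. Thus $\pi$ annihilates a dense subspace, a contradiction. ∎

Take $D=D_\psi$, where $\psi=A(\cdot,\rho_0)$ if $V$ consists of constants and $\psi=B(\cdot,\rho_0)$ otherwise. Lemma 1(e) shows that Lemma 3 applies.

Any mean or standard deviation not specified below keeps its prior value. Every construction has divergence $o(h)$ and, for large $h$, standard deviations at most $2$. By Proposition 1, it suffices to show that $\mu_{\rm out}\to g$ uniformly. We use a scale $\zeta\to0$ with $h\zeta\to\infty$.

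**Writing the signal.** There are two methods.

*Planting*, for $g\in D$. Choose disjoint groups of $\lfloor c_jh\zeta\rfloor$ first-layer neurons, and give the neurons of group $j$ the mean $w_j$. The divergence is $O(h\zeta)$.

*Tilting*, for $g\in V$. Give every first-layer neuron the mean $\zeta w$ and the standard deviations $\mathbf 1+\zeta u$, for fixed vectors $w,u$. The divergence is $O(h\zeta^2)$.

Suppose first that $V$ is given by the second or fourth row of the table in Section 3. Then both methods achieve
$$q_1=q_1^0+\zeta\,(G+o(1)),$$
where $g-G$ is a constant $g_0$. For planting this is immediate from (4). For tilting it follows from (7) with suitable $w,u$, which exist by Lemma 1(d).

Layers $2,\dots,L-1$ are at the prior, so $q_l=B(0,\sqrt{1+q_{l-1}})$ there. With $\rho=\rho_{L-1}^0$ and $\chi=\chi_{L-1}/(2\rho)>0$, the chain rule gives
$$\rho_{L-1}=\rho+\zeta\,(\chi G+o(1)).$$

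**Reading the signal.** Give every bias of layer $L$ the mean $b$. Give every output weight the mean $t/\sqrt h$, and the output bias the mean $g_0-tA(b,\rho)$. Then
$$\mu_{\rm out}=g_0+t\big[A(b,\rho_{L-1})-A(b,\rho)\big].$$
For $|b|\le1$, the added divergence is $O(1+t^2+hb^2)$.

For a rectifier, take $b=0$ and $t=1/(\zeta\chi A_v(0,\rho))$. Then $\mu_{\rm out}\to g$, and reading costs $O(\zeta^{-2})$.

For a sigmoidal activation, take $b=(h\zeta^2)^{-1/4}$ and $t=1/(b\zeta\chi A_{\mu v}(0,\rho))$. The choices of $\zeta$ below give $b\to0$. Since $A(0,\cdot)=0$, the bracket equals $b\,(\rho_{L-1}-\rho)(A_{\mu v}(0,\rho)+o(1))$. So $\mu_{\rm out}\to g$, and reading costs $O(\sqrt h/\zeta)$.

**Balancing the costs.**

| Activation | Method | Divergence | $\zeta$ | Total |
|---|---|---|---|---|
| rectifier | tilting | $h\zeta^2+\zeta^{-2}$ | $h^{-1/4}$ | $h^{1/2}$ |
| rectifier | planting | $h\zeta+\zeta^{-2}$ | $h^{-1/3}$ | $h^{2/3}$ |
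| sigmoidal | tilting | $h\zeta^2+\sqrt h/\zeta$ | $h^{-1/6}$ | $h^{2/3}$ |
| sigmoidal | planting | $h\zeta+\sqrt h/\zeta$ | $h^{-1/4}$ | $h^{3/4}$ |

**The remaining cases.** Suppose that $V$ is given by the first or third row of the table in Section 3. The output bias realizes any constant at cost $O(1)$. For $g\in D$, we give the output bias the mean $b_0$ and proceed as follows.

If $L=1$, plant with $\zeta=h^{-1/2}$ and give the output weights of the planted neurons the mean $1$. Then $\mu_{\rm out}\to g$ at cost $O(h^{1/2})$.

If $L=2$ and $\phi$ is sigmoidal, plant with $\zeta=h^{-1/3}$. Give every second-layer weight leaving a planted neuron the mean $h^{-1/2}$, at cost $O(h\zeta)$. Then every $i$ has
$$\mu_{2i}=\zeta\,(g-b_0+o(1)),\qquad v_{2i}=\rho_1\to\rho_1^0.$$
Give the output weights the mean $t/\sqrt h$, where $t=1/(\zeta A_\mu(0,\rho_1^0))$. Since $A(0,\cdot)=0$, we get $\mu_{\rm out}\to g$ at total cost $O(h^{2/3})$. ∎

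## Appendix D. Phases: Proof of Theorem 3

Up to a term that does not depend on $Q$, the ratio $\mathcal F(Q)/\lambda$ equals
$$J_h(Q)=\|\bar f_Q-y_h\|_{\nu_h}^2+\sum_x\nu_h(x)\,\mathrm{Var}_Qf(x)+KL(Q\|P)/\lambda.$$

Call $g$ *affordable* if (8) can be achieved with $s_{\rm out}=\mathbf 1$ and divergence $o(\lambda)$. Constants are always affordable. For an affordable $g$, reset the standard deviation of the output bias to a fixed $\xi>0$. This adds $O(1)$ to the divergence and leaves the mean unchanged. By (14), the variance tends to $q_L^0+\xi^2$. Letting $\xi\to0$ gives
$$\limsup_hJ_h(Q_h^*)\le\|g-y^*\|_\nu^2+q_L^0. \tag{23}$$

**Phase 4.** Every $g\in D$ is affordable. We can also set all of $s_{\rm out}$ to $\xi$, at cost $O(h)=o(\lambda)$. The variance then tends to $\xi^2(1+q_L^0)$. Since $D$ is dense, $J_h(Q_h^*)\to0$, which gives both limits.

In all other cases $\lambda\ll h$. By (23), the means and variances on $\mathcal X$ are bounded, and so is $KL(Q_h^*\|P)/\lambda$. Pass to any subsequence along which they converge to $F$, $W$ and $\ell$. For large $h$, the number $K=\max(1,KL(Q_h^*\|P))=O(\lambda)$ is a budget, and $\varepsilon\to0$. Proposition 1(a) gives $W\ge q_L^0$. By (23), every affordable $g$ satisfies
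$$\|F-y^*\|_\nu^2+\mathbb E_\nu[W-q_L^0]+\ell\le\|g-y^*\|_\nu^2. \tag{24}$$

**Phase 1.** By (6), $F$ is constant. Taking $g=\mathbb E_\nu y^*$ in (24) forces $F=g$ and $W=q_L^0$.

**Phase 3.** Every $g\in D$ is affordable, so the right side of (24) can be made arbitrarily small. Hence $F=y^*$ and $W=q_L^0$.

**Phase 2 and the jump.** Let $h^{\gamma_0}\ll\lambda\le\kappa h^\gamma$. Every $g\in V$ is affordable, so we may take $g=\Pi y^*$ on $\mathcal X$. Put $\Delta=\|F-\Pi F\|_\nu$. By Pythagoras' theorem and the triangle inequality, (24) gives
$$\|\Pi F-\Pi y^*\|_\nu^2+(e-\Delta)^2+\mathbb E_\nu[W-q_L^0]+\ell\le e^2.$$

If $\Delta=0$, then $F=\Pi y^*$ and $W=q_L^0$. If $\Delta>0$, then $\Delta\le2e$ and $\ell\le2e\Delta$. Since $\limsup K/h^\gamma\le\kappa\ell$, the bound (5) gives
$$\Delta\le C(\kappa\ell)^{(k+1)/2}\le C(2\kappa e\Delta)^{(k+1)/2}.$$
For $k\ge2$, this rearranges to the stated lower bound on $\Delta$. For every $k$, dividing by $\Delta$ and using $\Delta\le2e$ gives $1\le C\kappa^{(k+1)/2}(2e)^k$. This is impossible when $\kappa e^{2\gamma}\le c$ for a small enough $c$.

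In each phase all subsequential limits agree, so the full sequence converges. ∎

## Appendix E. Generalization Bound: Proof of Theorem 4

**Upper bound.** Choose $g\in D$ with $y(x)g(x)\ge M$ at the four points, and take $Q_h$ from Theorem 2. By (8), (14) and Chebyshev's inequality,
$$\limsup_h\mathrm{err}(Q_h)\le(1+q_L^0)/M^2.$$
This is below $\beta$ for large $M$.

**Lower bound.** It suffices to show that $\liminf\mathrm{err}(Q_h)\ge1/4$ along any sequence of widths on which $K=\max(1,KL(Q_h\|P))=o(h^\gamma)$.

Use the notation of Appendix A.2, in case (a) for a rectifier and case (b) for a sigmoidal activation. In both cases $\varepsilon\to0$ and $\sqrt K\eta\to0$. Generate the four outputs by (10), using the same normals at all four inputs. This preserves the law of each $f(x)$, and hence the Gibbs error. Let $x_0$ be one of the four points, and define $\delta$ as in Appendix B.

The coordinates of $\delta\tilde a_L$ are independent. By (18),
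$$\mathbb E(\delta\tilde a_{Lj})^2\le C(1+r_{Lj})^2\varepsilon^2/h.$$
Thus $\|\delta\tilde a_L\|_{L^2}\le C\varepsilon$. Each coordinate has second moment at most $C\varepsilon^4$, and at most $C/h$ if $\phi$ is bounded. In both cases this moment is at most $C\eta^2$. It follows that
$$\|\langle m_{\rm out},\delta\tilde a_L\rangle-\delta\mu_{\rm out}\|_{L^2}\le C\sqrt K\eta,\qquad\|s_{\rm out}\odot\delta\tilde a_L\|_{L^2}\le C(\varepsilon+\sqrt K\eta).$$
By (13), replacing $\tilde a_L$ with $a_L$ changes each left side by at most $C\sqrt K\eta$. Since
$$\delta f=\langle m_{\rm out},\delta a_L\rangle+N_{\rm out}\,\delta\|s_{\rm out}\odot a_L\|,$$
we conclude that $\delta f-\delta\mu_{\rm out}\to0$ in $L^2$.

Every $g\in V$ satisfies $\sum_xy(x)g(x)=0$. Theorem 1 and Proposition 1 therefore give $\sum_xy(x)\mu_{\rm out}(x)\to0$. Since $\sum_xy(x)=0$, it follows that
$$Z=\sum_xy(x)f(x)\to0\quad\text{in }L^2.$$

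Given $a_L(x_0)$, the output $f(x_0)$ is Gaussian with standard deviation at least $\|s'\odot a_L(x_0)\|$. This lower bound tends to $(q_L^0)^{1/2}>0$ in probability, by (13), (15) and (12) applied with $s'$ in place of $s$. Thus every fixed $u>0$ satisfies
$$\Pr(|f(x_0)|\le u)\le Cu+o(1).$$

If all four points are classified correctly, then $|f(x_0)|\le Z$. This event has probability at most $\Pr(Z>u)+Cu+o(1)$ for every $u>0$, so its probability tends to zero. The expected number of errors among the four points is therefore at least $1-o(1)$, which gives $\mathrm{err}(Q_h)\ge1/4-o(1)$. ∎
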